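# Tight Bounds on Domain Gap Amplification in Deep Linear Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithms SFL and FLAMM of Jiang et al. stack linear denoising layers in order to shrink the gap between the second moments of a source domain and a target domain. Their guarantee covers one sufficiently regularized SFL layer. We determine how far it extends. For features with equal second moments, regularization $\gamma\ge1$ and unrestricted dimension, the largest factor by which $K$ layers of SFL can multiply the gap is, up to absolute constants,
$$1+\gamma^{2/3}+\gamma^{8/9}+\dots+\gamma^{1-3^{1-K}}.$$
Thus, from the second layer on, the worst case grows without bound as the regularization increases. For one SFL layer, we find the exact regularization needed to rule out an increase on all datasets with given feature norms. We also show that a heavily weighted moment matching term can itself multiply the gap by order $\sqrt{d/\gamma}$ in one FLAMM layer on $d$ such features, which is tight. Finally, for each $K\ge2$ and $\gamma=d$ large, we construct a task on which a linear SVM has zero target error up to depth $K-1$ and error $1/2$ at depth $K$.

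## 1 Introduction

In domain adaptation, a classifier is fitted to labeled *source* data and used on *target* data with a different distribution. A common approach is to learn first, from unlabeled samples of both domains, a representation in which the two distributions are closer.

Denoising auto-encoders are a standard tool for this purpose [Glorot et al., 2011]. The marginalized version, mSDA, has layers with a closed form [Chen et al., 2012]. Later variants use robust losses [Jiang et al., 2016; 2019] or add a domain regularizer [Clinchant et al., 2016; Csurka et al., 2017]. CORAL instead aligns the two covariance matrices directly [Sun et al., 2016]. Jiang et al. [2017] connected these ideas through two deep linear models. The first, SFL, stacks ridge regressions of the data on itself. Apart from the bias and a scalar factor, its layer is the linear step of mSDA with dropout rate $\gamma/(1+\gamma)$. The second, FLAMM, adds a penalty on the difference between the second moments.

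Less is known about why stacking should help. The generalization theory of Ben-David et al. [2007] motivates reducing a distance between the domains, but does not say whether a given algorithm reduces it. Chuang et al. [2019] study the effect of encoder complexity on invariant representations. Sonoda and Murata [2019] describe deep Gaussian denoisers as transport maps. The closest work to ours is Theorem 2 of Jiang et al. [2017]: one SFL layer does not increase the Frobenius distance between the second moments if $\gamma$ exceeds a data-dependent threshold. In their experiments, this distance also falls with depth and with both regularization parameters. We know of no earlier worst-case bounds for a stack with a common $\gamma$, which is the form in which the algorithms are run.

In this paper, we prove such bounds and show that none of these three trends holds in general. The main result, Theorem 2, gives the worst case of SFL within absolute constants for all depths and all $\gamma\ge1$ when the dimension is unrestricted. Theorems 1 and 3 treat a single layer of SFL and of FLAMM. Theorem 4 shows that the growth of the gap can destroy a perfect classifier.

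The lower bounds for stacks come from one mechanism. A weak domain-specific factor is spread over many noisy features. Each layer shrinks these features, but the regularizer of the next layer renormalizes them, and the strength of the factor is roughly cubed. Once the factor is strong, it enters the reconstruction of features that were originally the same in both domains. The upper bound shows that no dataset is worse by more than a constant factor.

## 2 Theoretic Analysis

### 2.1 Notations and Background

A dataset is a matrix $X=[X_S,X_T]\in\mathbb R^{d\times n}$ with no zero row. Its columns are $n_s$ source samples and $n_t$ target samples. Put
$$M=XX^T,\qquad \Lambda=\operatorname{diag}(M),\qquad \Delta=\tfrac1{n_s}X_SX_S^T-\tfrac1{n_t}X_TX_T^T .$$
For $\gamma>0$ and $\gamma_2\ge0$, a FLAMM layer solves
$$\min_P\ \|X^T-X^TP\|_F^2+\gamma\operatorname{tr}(P^T\Lambda P)+\gamma_2\|\Delta P\|_F^2 \tag{1}$$
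and replaces $X$ by $P^TX$. The solution is $P=(M+\gamma\Lambda+\gamma_2\Delta^2)^{-1}M$. SFL is the case $\gamma_2=0$. Jiang et al. write $\gamma_1$ for $\gamma$.

We write $X_k,M_k,\Lambda_k,\Delta_k$ for the matrices after $k$ layers. We assume $\Delta_0\neq0$ and define the *amplification*
$$R_K=\|\Delta_K\|_F/\|\Delta_0\|_F .$$
The *scale ratio* is $\kappa=\lambda_{\max}(\Lambda_0)/\lambda_{\min}(\Lambda_0)$. The data are *standardized* if $\kappa=1$. The theorem of Jiang et al. states that SFL has $R_1\le1$ whenever
$$\gamma\ge\frac{\lambda_{\max}(M_0)-\lambda_{\min}(M_0)}{\lambda_{\min}(\Lambda_0)}. \tag{2}$$

It is convenient to let the layers act on the sample side. Define
$$f(t)=\frac{t}{t+\gamma},\qquad G_k=X_k^T\Lambda_k^{-1}X_k,\qquad F_k=f(G_k).$$
The matrix $G_k$ is the sum of $uu^T$ over the normalized rows $u$ of $X_k$, so $\operatorname{tr}G_k=d$. The notation $\|\cdot\|$ means the Euclidean or spectral norm.

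**Lemma 1.** *For SFL, $X_{k+1}=X_kF_k$ and $(1+\gamma)^{-2}\Lambda_k\preceq\Lambda_{k+1}\preceq\Lambda_k$. All $X_k$ have the same row space $V$. Rescaling a row of $X_0$ rescales that row of every $X_k$ by the same factor and leaves the other rows unchanged.*

**Proof:** With $Z=\Lambda^{-1/2}X$, we have
$$X^T(M+\gamma\Lambda)^{-1}X=Z^T(ZZ^T+\gamma I)^{-1}Z=f(G).$$
Hence $P^TX=XF$. The matrix $F$ is a contraction, is invertible on the row space, and does not depend on the row norms. For a normalized row $u$ we have $G\succeq uu^T$, so
$$\|Fu\|\ge u^TFu\ge 1-\gamma u^T(uu^T+\gamma I)^{-1}u=\frac1{1+\gamma}.\qquad\square$$

**Lemma 2.** *Every symmetric pair $(M,\Delta)$ with $-M\preceq d\Delta\preceq M$ and $\operatorname{diag}(M)\succ0$ comes from a dataset. For SFL, the largest $R_K$ over datasets with $M_0=X_0X_0^T$ equals*
$$\max_{e:\,X_0e\ne0}\ \|X_Ke\|^2/\|X_0e\|^2 .$$

**Proof:** For the first claim, take $X_S=((M+d\Delta)/2)^{1/2}$ and $X_T=((M-d\Delta)/2)^{1/2}$.

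For the second, note that $X_K=TX_0$ and $\Delta_K=T\Delta_0T^T$, where $T$ depends only on $M_0$. The range of $\Delta_0$ lies in that of $X_0$. So $R_K$ is at most the squared norm of $T$ on the range of $X_0$, which is the stated maximum. Equality holds for $\Delta_0=X_0ee^TX_0^T/d$, where $e$ is a unit maximizer. This $\Delta_0$ is realizable by the first claim. $\square$

### 2.2 Analysis of One Layer

For given feature norms, the regularization that one layer needs can be found exactly. The question reduces to the positivity of a symmetrized matrix product, a type of problem studied by Strang [1962].

**Theorem 1.** *Fix $d\ge2$, $\gamma>0$ and a diagonal $\Lambda\succ0$. SFL has $R_1\le1$ on every dataset with $\Lambda_0=\Lambda$ if and only if*
$$\gamma\ge\gamma^*:=\sqrt{\operatorname{tr}\Lambda\,\operatorname{tr}\Lambda^{-1}}-d .$$

**Proof:** The matrix $P^T=M(M+\gamma\Lambda)^{-1}$ is a contraction exactly when $\|Mv\|\le\|(M+\gamma\Lambda)v\|$ for all $v$. This is equivalent to
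$$2v^T\Lambda Mv+\gamma\|\Lambda v\|^2\ge0\quad\text{for all }v. \tag{3}$$
Write the rows of $X$ as $s_iu_i$ with $s_i=\Lambda_{ii}^{1/2}$. Put $\bar s_i=1/s_i$ and $y_i=s_i^2v_iu_i$. The left side of (3) is
$$\sum_{i,l}(s\bar s^T+\bar ss^T+\gamma I)_{il}\,\langle y_i,y_l\rangle .$$
The smallest eigenvalue of $s\bar s^T+\bar ss^T$ is $s^T\bar s-\|s\|\|\bar s\|=-\gamma^*$. So (3) holds if $\gamma\ge\gamma^*$.

If $\gamma<\gamma^*$, take all $u_i$ equal and let $\Lambda v$ be an eigenvector for $-\gamma^*$. Then (3) fails. It still fails after a small perturbation that makes the unit vectors $u_i$ linearly independent. Now $M$ is invertible and $\|P\|>1$, so Lemma 2 gives a dataset with $R_1>1$. $\square$

For standardized data, $\gamma^*=0$, and one layer never increases the gap.

### 2.3 Analysis of Multiple Layers

Throughout this subsection, $\gamma\ge1$ and the lemmas concern SFL. Put
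$$b_k=\gamma^{-3^{-k}},\qquad S_K(\gamma)=\gamma\sum_{k=0}^{K-1}b_k=\sum_{k=0}^{K-1}\gamma^{1-3^{-k}}.$$
We need two lemmas for the upper bound and two for the lower bound. The first limits how fast a direction can gain weight. All matrices in it are regarded as operators on $V$.

**Lemma 3.** *If $0\prec U\preceq I$ and $U\preceq G_k/s$ with $s>0$, then $U\preceq 2s^{-3^{-k}}G_0$.*

**Proof:** Since $(1+\gamma)f(t)\le2t$, Lemma 1 gives
$$G_{l+1}\preceq(1+\gamma)^2F_lG_lF_l\preceq4G_l^3 .$$
Suppose $U^{-1}\succeq\frac t2G_{l+1}^{-1}$. Then $U^{-1}\succeq\frac t8G_l^{-3}$. We also have $U^{-1}\succeq I$. Averaging these bounds and applying the arithmetic–geometric mean inequality to each eigenvalue of $G_l$ gives
$$U^{-1}\succeq\tfrac13\left(\tfrac t8G_l^{-3}+I+I\right)\succeq\tfrac{t^{1/3}}2G_l^{-1}.$$
Start from $U^{-1}\succeq\frac s2G_k^{-1}$ and apply this step $k$ times. $\square$

The next lemma bounds the total displacement. Its proof adapts the usual telescoping argument for proximal methods with a varying metric.

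**Lemma 4.** *For $e\in\mathbb R^n$, put $\varphi_k=e^TF_ke$. Then*
$$\|\Lambda_0^{-1/2}(X_0-X_K)e\|^2\le2\gamma\sum_{k=0}^{K-1}\left(\varphi_k+\sqrt{\varphi_k\varphi_{K-1}}\right).$$

**Proof:** Let $E_k=\|\Lambda_k^{-1/2}(X_k-X_K)e\|^2$. Fix $k<K$ and put $w=F_k\cdots F_{K-1}e$, so that $X_Ke=X_kw$. Since $\Lambda_{k+1}^{-1}\succeq\Lambda_k^{-1}$,
$$E_k=(e-w)^TG_k(e-w),\qquad E_{k+1}\ge(F_ke-w)^TG_k(F_ke-w).$$
Subtracting and using $G_k(I-F_k)=\gamma F_k$, we obtain
$$E_k-E_{k+1}\le\gamma\,(F_ke)^T(e+F_ke-2w).$$
Here $\|F_ke\|^2\le\varphi_k$ and $\|w\|^2\le\|F_{K-1}e\|^2\le\varphi_{K-1}$. Sum over $k$ and use $E_K=0$. $\square$

For the lower bound, we reduce a family of datasets to a scalar recursion.

**Lemma 5.** *Let $\omega_0,D_0>0$ and $x_0=0$. Define $\lambda_k=D_k^2/(1+\omega_k^2)$ and*
$$\begin{aligned}\omega_{k+1}&=(1+\gamma)\omega_k,\qquad D_{k+1}=(1+\gamma)f(\lambda_k)D_k,\\ x_{k+1}&=x_k+(1-f(\lambda_k))\frac{\omega_kD_k}{1+\omega_k^2}.\end{aligned} \tag{4}$$
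*For all $K\ge1$, $\kappa\ge1$ and $\varepsilon>0$, some dataset with scale ratio $\kappa$ has $R_K\ge\kappa x_K^2/D_0^2-\varepsilon$.*

**Proof:** Work in $\mathbb R^2\oplus\mathbb R^{N-1}$. Let $z_1,\dots,z_N$ be the unit vertices of a regular simplex in the second summand. They satisfy $\sum z_l=0$ and $\sum z_lz_l^T=\frac N{N-1}I_{N-1}$. In the plane, put
$$p_0=(1,0),\qquad w_0=(\sqrt m\,\omega_0,\ D_0).$$
The rows of $X_0$ are $m$ copies of $p_0$ and the $N$ vectors $w_0/\sqrt N+z_l$.

By induction, the rows of $X_k$ are $m$ copies of $p_k$ and the vectors $a_k(w_k/\sqrt N+z_l)$, with $p_k,w_k\in\mathbb R^2$ and $a_k>0$. Indeed, for rows of this form, $G_k$ is block diagonal with blocks $H_k$ and $\nu_kI$, where
$$H_k=\frac{m\,p_kp_k^T}{\|p_k\|^2}+\frac{w_kw_k^T}{1+\|w_k\|^2/N},\qquad \nu_k=\frac{N/(N-1)}{1+\|w_k\|^2/N}.$$
Thus $p_{k+1}=f(H_k)p_k$ and $w_{k+1}=f(H_k)w_k/f(\nu_k)$.

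First let $N\to\infty$ with $m$ fixed. The vectors $p_k$ stay away from zero by Lemma 1. So the first $K$ iterates converge to those of
$$p_{k+1}=f(Y_k^TY_k)p_k,\qquad w_{k+1}=(1+\gamma)f(Y_k^TY_k)w_k,$$
where $Y_k$ is the $2\times2$ matrix with rows $\sqrt m\,p_k/\|p_k\|$ and $w_k$.

Now let $m\to\infty$ in this recursion. With $h_k=D_k+\omega_kx_k$, we claim that
$$p_k=\Big(1+o(1),\ \frac{x_k+o(1)}{\sqrt m}\Big),\qquad w_k=\big(\sqrt m(\omega_k+o(1)),\ h_k+o(1)\big).$$
This holds for $k=0$. If it holds for $k$, the columns of $Y_k$ are $\sqrt m\,\alpha$ and $\beta$, where $\alpha\to(1,\omega_k)$ and $\beta\to(x_k,h_k)$. Put $\tau=(-\omega_k,1)/\sqrt{1+\omega_k^2}$, so that $(\tau^T\beta)^2\to\lambda_k$.

Consider $Y_kY_k^T+\gamma I=m\alpha\alpha^T+\beta\beta^T+\gamma I$ in an orthonormal basis that starts with $\alpha/\|\alpha\|$. Its first diagonal entry diverges, its off-diagonal entries are bounded, and its second diagonal entry tends to $\lambda_k+\gamma$. Its inverse therefore tends to $\tau\tau^T/(\lambda_k+\gamma)$, and
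$$f(Y_kY_k^T)\to I-(1-f(\lambda_k))\tau\tau^T .$$
This limit fixes $(1,\omega_k)$ and sends $(x_k,h_k)$ to $(x_{k+1},\ f(\lambda_k)D_k+\omega_kx_{k+1})$. Use $Y_kf(Y_k^TY_k)=f(Y_kY_k^T)Y_k$ and multiply the second row by $1+\gamma$. This proves the claim for $k+1$.

Finally, let $e$ be the second basis vector of the plane. Multiply the first $m$ rows of $X_0$ by $\sqrt{\kappa(1+\|w_0\|^2/N)}$, so that the scale ratio is $\kappa$. We have $\|X_0e\|^2=D_0^2$. By Lemma 1, the contribution of the first $m$ rows to $\|X_Ke\|^2$ tends to $\kappa x_K^2$. Lemma 2 completes the proof. $\square$

**Lemma 6.** *For every $K\ge1$, there are $\omega_0,D_0>0$ for which (4) gives $x_K^2/D_0^2\ge\frac3{800}S_K(\gamma)$.*

**Proof:** Let $i$ be the least index in $\{0,\dots,K-1\}$ with $b_i\ge1/2$, or $i=K-1$ if there is none. For $1\le k<i$, we have $b_{k-1}=b_k^3\le b_k/4$. Hence $\sum_{k<i}b_k\le\frac43b_i$. Also $\sum_{i\le k<K}b_k\le2(K-i)b_i$. With $r=\lceil(K-i)/2\rceil$, it follows that
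$$S_K(\gamma)\le\tfrac{20}3\,r\gamma b_i. \tag{5}$$
Put $j=K-r$, so that $j\ge i+r-1$, and take $\omega_0=(1+\gamma)^{-j}$.

*The first $j$ layers.* For $k<j$, we have $\omega_k\le1/2$, so $\lambda_k\ge q_k:=\frac45D_k^2$. Therefore
$$q_{k+1}\ge q_k\,g(q_k)^2,\qquad g(q)=\frac{(1+\gamma)q}{q+\gamma}.$$
The function $g$ is increasing. For $1\le u\le\gamma^{1/3}$ we have $g(2u)\ge u$, because $2+\gamma\ge2+u^3\ge2u$. Moreover $g(2\gamma)\ge4/3$.

Suppose that $q_0=2\gamma^{3^{-i}}$. The first of these bounds gives $q_k\ge2\gamma^{3^{k-i}}$ for $k\le i$. The second then gives
$$D_j^2\ge q_j\ge2\gamma(16/9)^{r-1}\ge\gamma r .$$
The value $D_j$ is continuous in $D_0$ and vanishes at $D_0=0$. We can therefore choose $D_0>0$ with
$$D_0^2\le\frac5{2b_i},\qquad D_j^2=\gamma r .$$

*The last $r$ layers.* For $k\ge j$, put $t_k=D_k/\omega_k$. Then $t_j=\sqrt{\gamma r}$ and $t_{k+1}=f(\lambda_k)t_k$. Since $\lambda_k\le t_k^2\le\gamma r$,
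$$t_K\le\Big(\frac r{r+1}\Big)^rt_j\le\frac{t_j}2 .$$
Since $\omega_k\ge1$,
$$x_{k+1}-x_k=\frac{\omega_k^2}{1+\omega_k^2}(t_k-t_{k+1})\ge\frac{t_k-t_{k+1}}2 .$$
As $x_j\ge0$, we get $x_K\ge t_j/4$. Thus $x_K^2/D_0^2\ge r\gamma b_i/40$, and (5) gives the result. $\square$

These lemmas yield our main theorem.

**Theorem 2.** *Let $\gamma\ge1$, $K\ge1$ and $\kappa\ge1$.*

*(a) On every dataset with $d$ features and scale ratio $\kappa$, SFL satisfies*
$$R_K\le\kappa\cdot\min\left\{20\,S_K(\gamma),\ \ 2\,d^{\,1-3^{1-K}}\right\}.$$

*(b) For SFL, and also for FLAMM with any fixed $\gamma_2$, there is a dataset of sufficiently large dimension with scale ratio $\kappa$ and*
$$R_K\ge\kappa\, S_K(\gamma)/300 .$$

**Proof:** (a) By Lemma 2 and the definition of $\kappa$, it suffices to bound $\|\Lambda_0^{-1/2}X_Ke\|^2$ by the stated minimum for every $e\in V$ with $e^TG_0e=\|\Lambda_0^{-1/2}X_0e\|^2=1$.

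Lemma 3 with $U=F_k$ and $s=\gamma$ gives $\varphi_k\le2b_k$. For $k\le K-2$, we have $\sqrt{b_kb_{K-1}}\le b_{k+1}^{3/2}\le b_{k+1}$. Hence $\sum_{k<K}\sqrt{b_kb_{K-1}}\le2\sum_{k<K}b_k$, and Lemma 4 gives
$$\|\Lambda_0^{-1/2}(X_0-X_K)e\|^2\le12\,S_K(\gamma).$$
Since $S_K(\gamma)\ge1$ and $(1+\sqrt{12})^2<20$, the first bound follows from the triangle inequality.

For the second bound, apply Lemma 3 with $U=G_{K-1}/d$ and $s=d$. Together with $\Lambda_0^{-1}\preceq\Lambda_{K-1}^{-1}$, this gives
$$X_K^T\Lambda_0^{-1}X_K\preceq F_{K-1}G_{K-1}F_{K-1}\preceq G_{K-1}\preceq2d^{\,1-3^{1-K}}G_0 .$$

(b) For SFL, Lemmas 5 and 6 give a dataset on which the inequality is strict. For $\gamma_2>0$, keep its $M_0$ and replace its $\Delta_0$ by $\delta\Delta_0$. Lemma 2 permits this for small $\delta>0$. As $\delta\to0$, the $K$ layer matrices of FLAMM converge to those of SFL. The factor $\delta$ cancels in $R_K$, so $R_K$ converges to its SFL value. $\square$

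For standardized data and fixed $K$, the worst case of SFL therefore has order $\gamma^{1-3^{1-K}}$. For fixed $\gamma$ and $K\to\infty$, it has order $\gamma K$.

### 2.4 Analysis of the Matching Term

The last term of (1) is meant to reduce the gap. By Theorem 1, a single layer without this term cannot increase the gap on standardized data. With the term, it can.

**Theorem 3.** *Let $\gamma>0$. If $\Lambda_0=I$, one FLAMM layer satisfies $R_1\le\sqrt{d/\gamma}$ for every $\gamma_2\ge0$. Conversely, for every even $d\ge2\gamma$ and all sufficiently large $\gamma_2$, some dataset with $\Lambda_0=I$ has $R_1\ge\frac1{98}\sqrt{d/\gamma}$.*

**Proof:** Put $B=M+\gamma I+\gamma_2\Delta^2$. Since $B\succeq\gamma I$, $B\succeq M$ and $\operatorname{tr}M=d$,
$$\|P\|\le\|B^{-1/2}\|\,\|B^{-1/2}M^{1/2}\|\,\|M^{1/2}\|\le\sqrt{d/\gamma}.$$
The matrix $f(M)$ minimizes the sum of the first two terms of (1). Comparing the objective at $P$ and at $f(M)$ gives $\|\Delta P\|_F\le\|\Delta f(M)\|_F\le\|\Delta\|_F$. The upper bound follows from $\|P^T\Delta P\|_F\le\|P\|\|\Delta P\|_F$.

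For the converse, take orthogonal vectors $u,v$ with entries $\pm d^{-1/2}$. Put $\rho=d-\gamma\ge\gamma$ and $M=\rho uu^T+\gamma vv^T$, so that $\Lambda=I$. In the plane of $u$ and $v$, choose orthonormal coordinates in which
$$u=\big(\sqrt{1-\gamma/\rho},\ \sqrt{\gamma/\rho}\big).$$
Let $Q=\operatorname{diag}(\sqrt\rho,\sqrt\gamma)$ on this plane and $Q=0$ on its orthogonal complement. Set $\Delta=Q/\sqrt{\gamma_2}$, which is realizable for large $\gamma_2$ by Lemma 2.

On the plane, $B=C+(\rho-\gamma)uu^T$ with $C=\operatorname{diag}(\rho+2\gamma,3\gamma)$. Hence
$$Pu=\rho B^{-1}u=\frac{\rho\,C^{-1}u}{1+(\rho-\gamma)u^TC^{-1}u}.$$
The denominator is at most $7/3$, so the second coordinate of $Pu$ is at least $\frac17\sqrt{\rho/\gamma}$. Thus
$$\|P^TQP\|_F\ge(Pu)^TQ(Pu)\ge\frac{\rho}{49\sqrt\gamma}.$$
The result follows from $\|Q\|_F=\sqrt d$ and $\rho\ge d/2$. $\square$

## 3 Explicit Examples

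### 3.1 Moderate Parameters

The constants in Theorem 2 are not optimized, and recursion (4) gives better bounds for specific parameters. The following two settings lie in the ranges searched by Jiang et al. for their review and spam datasets, respectively.

| $\gamma$ | $K$ | $\omega_0$ | $D_0^2$ | $x_K$ | $x_K^2/D_0^2$ |
|---|---|---|---|---|---|
| 100 | 2 | $\sqrt3/101$ | $6$ | $>4.05$ | $>2.7$ |
| 150 | 5 | $151^{-3}$ | $5/4$ | $>10.3$ | $>80$ |

By Lemma 5, SFL exceeds these amplifications on suitable standardized datasets of high dimension.

### 3.2 A Task with Negative Transfer

The next example shows that the exponent of $d$ in Theorem 2(a) is optimal at every fixed depth. It also shows that the amplified gap can matter for classification.

**Theorem 4.** *Fix $K\ge2$. For every sufficiently large $d$ divisible by $20$, there is a labeled dataset with $\Lambda_0=nI$ such that, for $\gamma=d$ and every $\gamma_2\in[0,n]$:*

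1. *The input satisfies condition (2).*
2. *$R_K=\Theta(d^{\,1-3^{1-K}})$, with constants depending only on $K$.*
3. *The hard-margin linear SVM trained on the source part of $X_k$ has target error $0$ for $k<K$ and target error $1/2$ for $k=K$.*

**Proof:** Put $m=d/10$ and $N=9d/10$. Each domain has one sample for each choice of signs $y,\sigma,\zeta_1,\dots,\zeta_{N/2}\in\{\pm1\}$. The label is $y$. Let $\xi=0$ on the source and $\xi=\sqrt2\sigma$ on the target. The variables $y,\xi,\zeta_l$ are orthonormal under the average over all $n$ samples.

At depth $k$, the features will be
$$c_k(y+\theta_k\xi)\quad(m\text{ copies}),\qquad a_k(\eta_ky+\beta_k\xi\pm\zeta_l)\quad(1\le l\le N/2). \tag{6}$$
Initially $c_0=1$, $\theta_0=0$, and
$$\eta_0=2(22/d)^{K-1},\qquad \beta_0=\sqrt{\tfrac2N(2N)^{3^{1-K}}},\qquad a_0=(1+\eta_0^2+\beta_0^2)^{-1/2}.$$
Then $\Lambda_0=nI$ and $\lambda_{\max}(M_0)\le nd$, which proves part 1.

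*One layer.* Assume (6), and drop the index $k$. Let $u,v\in\mathbb R^d$ be the coefficient vectors of $y$ and $\xi$. Then $\Delta=-2vv^T$. The matrix $G$ acts as the scalar $2/(1+\eta^2+\beta^2)$ on the span of the $\zeta_l$. On the plane of $(y,\xi)$, it acts as
$$H=\frac m{1+\theta^2}\begin{pmatrix}1&\theta\\ \theta&\theta^2\end{pmatrix}+\frac N{1+\eta^2+\beta^2}\begin{pmatrix}\eta^2&\eta\beta\\ \eta\beta&\beta^2\end{pmatrix}.$$
Checking on the two eigenvalues of $H$ shows that
$$\Phi:=f(H)=\frac{dH+(\det H)I}{\det(H+dI)}. \tag{7}$$

Let $e=\xi/\sqrt n\in\mathbb R^n$. Then $\gamma_2\Delta^2=\mu Xee^TX^T$, where $\mu=4\gamma_2\|v\|^2/n\le4\|v\|^2$. By the Sherman–Morrison formula, the layer multiplies $X$ on the right by the contraction
$$F-\frac{\mu Fee^TF}{1+\mu e^TFe}.$$
This preserves the form (6). The correction affects only the plane. If $\mu\Phi_{22}\to0$, it changes each entry of $\Phi$ by a factor $1+o(1)$, since $\Phi_{12}^2\le\Phi_{11}\Phi_{22}$.

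*The first $K-1$ layers.* All limits below are for $d\to\infty$ and are uniform in $\gamma_2$. We claim that, for $k\le K-1$, we have $\beta_k>0$ and
$$\begin{gathered}c_k\to11^{-k},\qquad a_k\sim(2/d)^k,\qquad \eta_k\sim2(22/d)^{K-1-k},\\ N\beta_k^2/2\sim(2N)^{3^{k+1-K}},\qquad \theta_k=O(\eta_k\beta_k/d).\end{gathered} \tag{8}$$

These relations hold for $k=0$. Whenever they hold, they imply $\mu\Phi_{22}\to0$. Indeed, for $k=0$ we have $\|v\|^2=O(d^{1/3})$ and $\Phi_{22}\le H_{22}/d=O(d^{-2/3})$. For $k\ge1$ we have $\|v\|^2=O(1/d)$ and $\Phi_{22}\le1$.

Assume (8) for some $k\le K-2$. Then $\eta=O(1/d)$, $\beta\to0$ and $N\beta^2\to\infty$, so $\eta=o(\beta)$. Thus
$$H_{11}\sim m,\qquad H_{22}\sim N\beta^2,\qquad H_{12}=O(d\eta\beta),\qquad\det H\sim mN\beta^2 .$$
Formula (7) gives
$$\Phi_{11}\to1/11,\qquad\Phi_{22}\sim N\beta^2/d,\qquad\Phi_{12}=O(\eta\beta).$$
The coefficients of the $\zeta_l$ are multiplied by $(2+o(1))/d$. Therefore
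$$c_{k+1}\sim\frac{c_k}{11},\quad a_{k+1}\sim\frac{2a_k}d,\quad\eta_{k+1}\sim\frac{d\eta_k}{22},\quad\beta_{k+1}\sim\frac{N\beta_k^3}2,\quad\theta_{k+1}=O(\eta_k\beta_k).$$
These imply (8) for $k+1$.

*The last layer.* At $k=K-1$, (8) gives $\eta,\beta\to2$ and $\theta\to0$. Hence
$$\frac Hm\to\begin{pmatrix}5&4\\4&4\end{pmatrix},\qquad\Phi\to\frac1{97}\begin{pmatrix}27&20\\20&22\end{pmatrix}.$$
So $\theta_K\to20/27$, and $c_K$ has a positive limit. At every depth $1\le k\le K$, all coefficients of the last $N$ features are $O(1/d)$. It follows that $\|v_K\|^2=\Theta(d)$. Since $\|v_0\|^2=\Theta(d^{3^{1-K}})$ and $R_K=\|v_K\|^2/\|v_0\|^2$, part 2 follows.

*The classifier.* A source sample at depth $k$ is $yu_k$ plus a noise vector. This noise is linear in $\zeta$ and orthogonal to $u_k$. Averaging the constraints $y(w^Tx+b)\ge1$ over the source gives $w^Tu_k\ge1$. The choice $w=u_k/\|u_k\|^2$ is feasible, with $b=0$ forced, so it is the SVM solution. Its score on a target sample is
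$$y+\sqrt2\,\sigma\,\frac{u_k^Tv_k}{\|u_k\|^2}.$$
For $k<K$, the fraction tends to $0$, and the prediction is $y$. For $k=K$, it tends to $20/27>1/\sqrt2$. The prediction is then $\sigma$, which is wrong on exactly half of the target samples. $\square$

This example is consistent with the one-layer theorem of Jiang et al. Condition (2) holds at the input, but the first layer makes the feature norms unequal, and the condition then fails.

## 4 Conclusions

We determined how far the guarantee that an SFL layer does not enlarge the second-moment gap can be extended. For one layer and given feature norms, it holds on all datasets exactly when $\gamma\ge\sqrt{\operatorname{tr}\Lambda\operatorname{tr}\Lambda^{-1}}-d$. For $K$ layers with a common $\gamma\ge1$ and unrestricted dimension, the best possible replacement is a factor of order $\kappa\sum_{k<K}\gamma^{1-3^{-k}}$. No fixed weight on the matching term of FLAMM removes this lower bound. These are worst-case results, and they do not conflict with the gains reported on text data. They show that a proof of such gains needs further assumptions on the data or a change to the algorithm, such as enforcing (2) again before every SFL layer.

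## References

- S. Ben-David, J. Blitzer, K. Crammer, F. Pereira. Analysis of representations for domain adaptation. *NIPS*, 2007.
- M. Chen, Z. Xu, K. Weinberger, F. Sha. Marginalized denoising autoencoders for domain adaptation. *ICML*, 2012.
- C.-Y. Chuang, A. Torralba, S. Jegelka. The role of embedding complexity in domain-invariant representations. arXiv:1910.05804, 2019.
- S. Clinchant, G. Csurka, B. Chidlovskii. A domain adaptation regularization for denoising autoencoders. *ACL*, 2016.
- G. Csurka, B. Chidlovskii, S. Clinchant, S. Michel. An extended framework for marginalized domain adaptation. arXiv:1702.05993, 2017.
- X. Glorot, A. Bordes, Y. Bengio. Domain adaptation for large-scale sentiment classification: a deep learning approach. *ICML*, 2011.
- W. Jiang, H. Gao, F.-L. Chung, H. Huang. The $\ell_{2,1}$-norm stacked robust autoencoders for domain adaptation. *AAAI*, 2016.
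- W. Jiang, C. Deng, W. Liu, F. Nie, F.-L. Chung, H. Huang. Theoretic analysis and extremely easy algorithms for domain adaptive feature learning. *IJCAI*, 2017. arXiv:1509.01710.
- W. Jiang et al. Stacked robust adaptively regularized auto-regressions for domain adaptation. *IEEE TKDE*, 2019.
- S. Sonoda, N. Murata. Transport analysis of infinitely deep neural network. *JMLR*, 2019.
- W. G. Strang. Eigenvalues of Jordan products. *American Mathematical Monthly*, 1962.
- B. Sun, J. Feng, K. Saenko. Return of frustratingly easy domain adaptation. *AAAI*, 2016.
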